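# Sharp Path Length Bounds Under Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a gradient descent (GD) or gradient flow (GF) curve can be when the objective has $L$-Lipschitz gradients and the method converges linearly. Suppose that $k$ steps of size $1/L$ multiply the distance to a unique minimizer by at most $A(1-1/\kappa)^k$. Gupta, Balakrishnan and Ramdas placed the worst-case path length, relative to the initial distance, between $\widetilde\Omega(\sqrt\kappa)$ and $\mathcal O(A\kappa)$. Their lower bound needs a dimension that grows with $\kappa$. We show that the worst case is: (a) $\Theta(\sqrt{\kappa\log(eA)})$ in every dimension $d\ge4$; (b) $\Theta(\sqrt{\kappa/\log\kappa})$ for $d=3$ and $A=1$; (c) $\Theta(\kappa^{1/3})$ for $d=2$ and $A=1$. The same orders hold for all smaller step-sizes and for GF. The lower bounds come from smooth objectives on which the method follows a Peano-type curve while steadily approaching the minimizer.

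## 1 Introduction

A convergence rate says how quickly an optimization method approaches a minimizer. It does not directly say how far the method travels, which is what matters when an analysis must confine the iterates to a region or add up errors along the trajectory. Gupta et al. (2021) studied this quantity systematically, and their first theorem is that linear convergence alone controls it. Their upper bound is roughly the square of their lower bound, and they left open which is tight. We close this gap. We also show that when the distance to the minimizer contracts at every step, the answer is different in dimensions two, three and four, and does not change after that.

For $f:\mathbb R^d\to\mathbb R$, the two methods are
$$\text{GF:}\quad \dot x_t=-\nabla f(x_t),\qquad\qquad \text{GD:}\quad x_{t+\eta}=x_t-\eta\nabla f(x_t).$$
We treat them together, with $\eta=0$ standing for GF. The set of times is $\mathbb T=[0,\infty)$ for GF and $\mathbb T=\{0,\eta,2\eta,\dots\}$ for GD. For GD we extend $x_t$ to real $t$ by rounding $t$ down to $\mathbb T$. In both cases the path length is
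$$\zeta=\int_0^\infty\|\nabla f(x_t)\|\,dt .$$

### 1.1 Notation and Assumptions

Norms are Euclidean, and $\lesssim,\gtrsim,\asymp$ hide absolute constants. The set $X^*$ of minimizers is nonempty, and $f^*$ is the minimum value. A unique minimizer is written $x^*$.

**Definition 1 (Lipschitz gradients, LG).** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

We assume LG and $0\le\eta\le1/L$ throughout. Two standard consequences are, for $s\le t$ in $\mathbb T$,
$$f(x)-f^*\le \frac L2\operatorname{dist}(x,X^*)^2,\qquad \int_s^t\|\nabla f(x_u)\|^2du\le2\big(f(x_s)-f(x_t)\big).\tag{1}$$

For $0<\mu<L$, put $E_\mu(t)=e^{-\mu t}$ for GF and $E_\mu(t)=(1-\eta\mu)^{t/\eta}$ for GD. Let $\kappa=L/\mu$.

**Definition 2 (Linear convergence).** The method converges linearly with constant $A\ge1$ and rate $\mu$ if, for every $x_0\in\mathbb R^d$ and $t\in\mathbb T$,
$$\operatorname{dist}(x_t,X^*)\le A\,E_\mu(t)\operatorname{dist}(x_0,X^*).$$

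This is the $(A,c)$-linear convergence of Gupta et al., with $c=1-e^{-\mu}$ for GF and $c=\eta\mu$ for GD. In particular, $\kappa=1/c$ when $\eta=1/L$.

**Definition 3 (Restricted secant inequality, RSI).** $f$ has a unique minimizer $x^*$, and $\langle\nabla f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x$.

If the minimizer is unique, linear convergence with $A=1$ implies RSI. For GF, differentiate at $t=0$. For GD, apply Cauchy–Schwarz to $\langle x_\eta-x^*,x_0-x^*\rangle$.

Our bounds are expressed through
$$\Lambda_2(K)=K^{1/3},\qquad \Lambda_3(K)=\sqrt{K/\log K},\qquad \Lambda_d(K)=\sqrt K\quad(d\ge4).$$

| Theorems | Setting | Gupta et al. (2021) | This paper |
|---|---|---|---|
| 5, 8 | $d=2$, $A=1$ | $\mathcal O(\kappa)$ | $\Theta(\kappa^{1/3})$ |
| 5, 8 | $d=3$, $A=1$ | $\mathcal O(\kappa)$ | $\Theta(\sqrt{\kappa/\log\kappa})$ |
| 4, 8 | $d\ge4$, any $A$ | $\mathcal O(A\kappa)$; $\Omega(\sqrt\kappa/\log^{3/2}\kappa)$ if $d\gtrsim\kappa/\log\kappa$ | $\Theta(\sqrt{\kappa\log(eA)})$ |

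*Table 1: Worst-case value of $\zeta/\|x_0-x^*\|$ under linear convergence to a unique minimizer, for large $\kappa$. The constants in the last column do not depend on $d$, $A$ or $\eta$.*

### 1.2 Prior Work

The earlier bounds in Table 1 are from Sections 2.1 and 4.1 of Gupta et al. (2021). We know of no later improvement. Under a Polyak–Łojasiewicz inequality with constant $\mu'$, the length is $\mathcal O(\sqrt{L/\mu'})$ (Bolte et al., 2010; Oymak and Soltanolkotabi, 2019; Gupta et al., 2021). The standard conversion from RSI gives $\mu'=\mu^2/L$, so this route again yields only $\mathcal O(\kappa)$. RSI is due to Zhang and Yin (2013), and Guille-Escuret et al. (2024) measured it along neural network training paths.

For quasiconvex objectives, the length of GF is bounded in terms of $d$ alone (Manselli and Pucci, 1991; Daniilidis et al., 2015). This fails for accelerated flows, even on convex objectives (Ryu, 2026). Our examples show that no such bound holds for GF under RSI.

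The idea of descending with a tiny gradient along a fractal arc goes back to Whitney (1935). The plane is the borderline dimension for this phenomenon when the gradient is Lipschitz; see Besicovitch and Schoenberg (1961), Yomdin (1983) and Bates (1993). Our Lemma 6 is a quantitative statement about that borderline. Our curves are discrete versions of Peano's curve with gaps, as in Osgood (1903). To build objectives we use the convex envelope extension formula of Azagra et al. (2018), adding a star-shaped closure that forces contraction from every initial point.

Winding valleys in fixed dimension also appear in oracle lower bounds for finding stationary points (Vavasis, 1993; Bubeck and Mikulincer, 2020; Zhou et al., 2026). Those works count queries and do not require the distance to the minimizer to contract.

### 1.3 Organization

1. Section 2 proves an upper bound that holds in all dimensions.
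2. Section 3 improves it in dimensions two and three. The full proofs are in Appendix A.
3. Section 4 gives matching lower bounds. The full proof is in Appendix B.

## 2 Path Length Under Linear Convergence is $\mathcal O(\sqrt{\kappa\log(eA)})$

The dimension independent bound is elementary. It combines a restart with the Cauchy–Schwarz estimate known as "improve or localize" (Jin et al., 2018). The minimizer need not be unique.

**Theorem 4.** *Under linear convergence with constant $A$ and rate $\mu$,*
$$\zeta\le2\sqrt{1+\kappa\log(2A)}\;\operatorname{dist}(x_0,X^*).$$

**Proof.** Let $T$ be the least element of $\mathbb T$ with $T\ge\log(2A)/\mu$. Then $LT\le1+\kappa\log(2A)$. Definition 2, applied with initial point $x_{jT}$, shows that the distance to $X^*$ at least halves between times $jT$ and $(j+1)T$. By Cauchy–Schwarz and (1), the length travelled between these times is at most
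$$\sqrt{2T\big(f(x_{jT})-f^*\big)}\le\sqrt{LT}\;2^{-j}\operatorname{dist}(x_0,X^*).$$
Sum over $j\ge0$. ∎

Some restriction on the step-size is needed. For $f(x)=Lx^2/2$ and $\eta=(2-c)/L$, GD contracts by the factor $1-c$ and has length $(2-c)|x_0|/c$.

## 3 Shorter Paths in Dimensions Two and Three

Take $L=1$ and initial distance $1$. To come close to Theorem 4, a curve must move at speed about $\epsilon=\kappa^{-1/2}$ for time about $\kappa$. Points visited at times $s$ and $t$ then differ in value by about $\epsilon^2|s-t|$. Both have small gradients, so LG forces them to be about $\epsilon\sqrt{|s-t|}$ apart. In low dimensions there is not enough room for this.

**Theorem 5.** *Let $d\in\{2,3\}$ and $\kappa\ge2$. If $f$ satisfies RSI, then*
$$\zeta\lesssim\Lambda_d(\kappa)\,\|x_0-x^*\|.$$
*In particular, this holds under linear convergence to a unique minimizer with $A=1$.*

The case $d=3$ rests on the following packing bound. A plain area count gives only $R\gtrsim\sqrt n$.

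**Lemma 6.** *Let $n\ge2$. If $p_1,\dots,p_n$ lie in a planar disc of radius $R$ and $\|p_i-p_j\|\ge\sqrt{|i-j|}$ for all $i,j$, then $R\gtrsim\sqrt n\log n$.*

**Proof sketch of Theorem 5.** Sample the slow part of the curve to get points separated as above. Their distances to $x^*$ have bounded total variation. Over a suitable window of indices, the radial coordinate therefore contributes little to the separation. The separation must come from the $d-1$ angular coordinates, where we apply a packing bound on the line or Lemma 6. Appendix A has the details. ∎

**Remark 7.** Theorem 5 fails if $X^*$ may be a line. Let $\phi$ be smooth, even and nondecreasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi=1$ on $[1,\infty)$. For small $\mu$, put
$$f(y,z)=\phi(z)\big(1-\sin(\sqrt\mu\,y)\big)+\mu z^2/2 .$$
Then $L\asymp1$, $X^*=\{z=0\}$ and $\mu z^2\le z\,\partial_zf\le Lz^2$, so Definition 2 holds with $A=1$. From $(0,3)$, the coordinate $y$ increases at speed $\asymp\sqrt\mu$ until time $1/(2\mu)$. Hence $\zeta\gtrsim\sqrt\kappa$. This curve is long only because its limit is far from $x_0$. The curves of the next section stay in a fixed ball.

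## 4 Lower Bounds

We now show that Theorem 5 cannot be improved, and that four dimensions suffice to attain Theorem 4.

**Theorem 8.** *There is an absolute constant $\kappa_0$ with the following property. Let $d\ge2$, $A\ge1$, $\kappa=L/\mu\ge\kappa_0$ and $\eta\in[0,1/L]$. Then there is a function $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradients and a unique minimizer $x^*$ such that:*

*(a) the method converges linearly with constant $A$ and rate $\mu$;*

*(b) for some $x_0\ne x^*$,*
$$\zeta\gtrsim\Lambda_d\big(\kappa\log(eA)\big)\,\|x_0-x^*\|.$$

**Proof sketch.** We prescribe the trajectory $\gamma(t)=(3-t/T)\,\theta(t)$, where $\theta$ moves on the unit sphere at speed about $\epsilon$. We need $\|\gamma(s)-\gamma(t)\|\gtrsim\epsilon\sqrt{|s-t|}$ for $|s-t|\ge1$. The radial drift supplies this once $|s-t|$ exceeds $W=(\epsilon T)^2$. For shorter time differences we let $\theta$ follow a rescaled Peano curve with gaps.

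Before rescaling, a piece of this curve of length $W$ has diameter $\mathcal O(W)$ in one dimension, $\mathcal O(\sqrt W\log W)$ in two, and $\mathcal O(\sqrt W)$ in three. Taking $1/\epsilon$ of this order gives length $\sqrt W$ in time $T=\sqrt W/\epsilon$, which produces the three rates. An extension lemma then gives an objective that has this trajectory and pulls every point of $\mathbb R^d$ towards the origin. Appendix B has the details. ∎

## 5 Discussion

For step-sizes up to $1/L$, the correct dimension independent exponent of $\kappa$ under linear convergence is $1/2$, and the constant $A$ costs only a factor $\sqrt{\log(eA)}$. The examples with $A=1$ satisfy RSI. Thus $\Lambda_d(\kappa)$ is also the order of the worst-case GF path length under RSI, in every dimension $d\ge2$.

We have not determined the order for $A>1$ and $d\in\{2,3\}$ with a unique minimizer. With $K=\kappa\log(eA)$, it lies between $\Lambda_d(K)$ and $\sqrt K$. The proof of Theorem 5 does not apply there, because the distance to $x^*$ may oscillate. Our examples also control only the Lipschitz constant of the gradient. It would be interesting to know how bounds on higher derivatives move the critical dimension.

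## References

- D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274, 2018.
- S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.* 117, 1993.
- A. S. Besicovitch and I. J. Schoenberg. On Jordan arcs and Lipschitz classes of functions defined on them. *Acta Math.* 106, 1961.
- J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* 362, 2010.
- S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* 25, 2015.
- C. Guille-Escuret, H. Naganuma, K. Fatras and I. Mitliagkas. No wrong turns: the simple geometry of neural networks optimization paths. *ICML*, 2024.
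- C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR* 22(68), 2021. arXiv:1908.01089.
- C. Jin, P. Netrapalli and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.
- P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.
- W. F. Osgood. A Jordan curve of positive area. *Trans. Amer. Math. Soc.* 4, 1903.
- S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.
- E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651, 2026.
- S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 1993.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
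- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.
- H. Zhang and W. Yin. Gradient methods for convex minimization: better rates under weaker conditions. arXiv:1303.4645, 2013.
- H. Zhou, C. Liu and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

## Appendix A Proofs of Results in Section 3

### A.1 Proof of Lemma 6

We use the planar Sobolev inequality: $\|u\|_{L^2}\le\|\nabla u\|_{L^1}$ for every compactly supported Lipschitz function $u$ on $\mathbb R^2$. Write $|U|$ for area, and define
$$\rho(x)=\min_i\|x-p_i\|,\qquad F(x)=\min_i\big(i+3\|x-p_i\|^2\big).$$

Fix $x$. Let $i$ attain the minimum in $F(x)$, let $p_j$ be a nearest point to $x$, and put $\rho'=\|x-p_i\|$. Then
$$3(\rho'^2-\rho^2)\le j-i\le\|p_i-p_j\|^2\le(\rho'+\rho)^2,$$
so $\rho'\le2\rho$. It follows that $F(p_i)=i$ for every $i$, and that $\|\nabla F\|\le12\rho$ almost everywhere.

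For $1\le i\le n$ and integers $k\ge0$, set
$$h_i=|F-i|+\rho^2,\qquad U(i,\sigma)=\{h_i<\sigma\},\qquad \beta_k=4^{-k}\min_i|U(i,4^k)|.$$
The function $h_i$ is locally Lipschitz, vanishes at $p_i$, and satisfies $\|\nabla h_i\|\le14\rho$ almost everywhere. Hence $h_i(x)\le7\|x-p_i\|^2$, and $\beta_0\ge\pi/7$.

Apply the Sobolev inequality to $u=(2\cdot4^k-h_i)_+$, which is at least $4^k$ on $U(i,4^k)$. This gives
$$\sqrt{\beta_k}\le14\cdot8^{-k}\int_{U(i,\,2\cdot4^k)}\rho\,dx.\tag{2}$$

Fix an integer $l\ge0$ with $4^l\le n$, an index $i_0$, and a set $J$ of $4^l$ consecutive indices containing $i_0$. We sum (2) over $i\in J$ and $0\le k\le l$. All the domains of integration lie in $U(i_0,4^{l+1})$. For fixed $k$, a point $x$ lies in $U(i,2\cdot4^k)$ for at most $4^{k+1}$ indices $i$, and for none unless $\rho(x)<\sqrt2\cdot2^k$. Moreover,
$$\sum_{k:\ \rho(x)<\sqrt2\cdot2^k}8^{-k}\,4^{k+1}\rho(x)\le8\sqrt2<12 .$$
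Therefore $4^l\sum_{k\le l}\sqrt{\beta_k}\le168\,|U(i_0,4^{l+1})|$. Since $i_0$ was arbitrary,
$$\beta_{l+1}\ge\frac1{672}\sum_{k=0}^l\sqrt{\beta_k}\qquad\text{whenever }4^l\le n .$$
As $\sum_{k=0}^l(k+1)\ge(l+2)^2/4$, induction gives $\sqrt{\beta_k}\ge(k+1)/2688$ for $0\le k\le\lfloor\log_4n\rfloor+1$.

For the largest such $k$ we have $n<4^k\le4n$, so $|U(1,4^k)|\gtrsim n\log^2n$. This set lies in a disc of radius $R+2\sqrt n$. That radius is at most $7R$, because $2R\ge\|p_1-p_n\|\ge\sqrt{n/2}$. Comparing areas proves the lemma. ∎

### A.2 Proof of Theorem 5

By translation and scaling, assume $x^*=0$, $f^*=0$, $L=1$ and $\|x_0\|=1$. Write $g(t)=\|\nabla f(x_t)\|$. By (1), $\int_0^\infty g^2\le1$.

**Step 1: reduction to one annulus.** Let $V(x)=\|x\|^2+2\eta f(x)$, so that $\|x\|^2\le V(x)\le2\|x\|^2$. For GF, RSI gives $\frac d{dt}V(x_t)\le-2\mu V(x_t)$. For GD, (1) and RSI give
$$V(x_{t+\eta})\le V(x_t)-2\eta\langle\nabla f(x_t),x_t\rangle\le(1-\eta\mu)V(x_t).$$
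In both cases $V(x_t)$ is nonincreasing, and $\|x_t\|^2\le2e^{-\mu t}$ for $t\in\mathbb T$.

Let $\tau$ be the first time with $\|x_\tau\|\le1/2$. Then $\tau\le\kappa\log8+1\le3\kappa$. It suffices to prove $\int_0^\tau g\lesssim\Lambda_d(\kappa)$, since we can then restart from $x_\tau$ and sum a geometric series.

Define
$$\delta(\epsilon)=\int_0^\tau g(t)^2\,\mathbf 1\{g(t)\le\epsilon\}\,dt .$$
Steps 2–4 show that, for $0<\epsilon\le1$,
$$\delta(\epsilon)\lesssim\sqrt\epsilon\quad(d=2),\qquad\qquad\delta(\epsilon)\lesssim\frac1{\log(2/\epsilon)}\quad(d=3).\tag{3}$$

**Step 2: separated points.** Let $N=\lfloor\delta(\epsilon)/(5\epsilon^2)\rfloor$. If $N=0$ then (3) holds, so assume $N\ge1$.

The continuous function $e(t)=\int_0^tg^2\mathbf 1\{g\le\epsilon\}$ grows only where $g\le\epsilon$. So for each $1\le i\le N$ there is a time before $\tau$ at which $g\le\epsilon$ and $(5i-1)\epsilon^2<e<5i\epsilon^2$. Round this time down to $t_i\in\mathbb T$, which lowers $e$ by at most $\epsilon^2$, and put $z_i=x_{t_i}$. For $i<j$, (1) and LG give
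$$3\epsilon^2(j-i)\le e(t_j)-e(t_i)\le2\big(f(z_i)-f(z_j)\big)\le2\epsilon\|z_i-z_j\|+\|z_i-z_j\|^2 .$$
The right side is at most $\epsilon^2+2\|z_i-z_j\|^2$. Hence
$$\|z_i-z_j\|^2\ge\epsilon^2|i-j|.\tag{4}$$

**Step 3: removing the radial coordinate.** Write $z_i=r_i\theta_i$ with $\|\theta_i\|=1$ and $1/2<r_i\le\sqrt2$. We have $r_i^2=V(z_i)-2\eta f(z_i)$, and both $V(z_i)$ and $f(z_i)$ are nonincreasing in $i$. Thus
$$\sum_i|r_{i+1}-r_i|\le\sum_i|r_{i+1}^2-r_i^2|\le3.\tag{5}$$

Call $i$ *bad* if $|r_j-r_i|>6(j-i)/N$ for some $j>i$, and *good* otherwise. Take the first bad index $i$ and a witness $j$, then the first bad index that is at least $j$ and a witness for it, and so on. The resulting intervals $[i,j)$ are disjoint and cover the bad indices. By (5), their total length is at most $N/2$. So at least $N/2$ indices are good.

Put $w=\epsilon^2N^2/72$. Then $w\le N$, since $\epsilon^2N\le1$. If $i$ is good and $0<j-i\le w$, then
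$$(r_i-r_j)^2\le36(j-i)^2/N^2\le\epsilon^2(j-i)/2 .$$
Now use (4) and the identity $\|z_i-z_j\|^2=(r_i-r_j)^2+r_ir_j\|\theta_i-\theta_j\|^2$. For such $i,j$ we obtain
$$\|\theta_i-\theta_j\|^2\ge\epsilon^2(j-i)/4.\tag{6}$$

**Step 4: packing.** Cover $(0,N]$ by at most $2N/w$ intervals of length $w$. One of them contains at least $w/4$ good indices. The unit sphere is covered by the $2d$ caps $\{\pm\theta_{(k)}\ge1/\sqrt d\}$, where $\theta_{(k)}$ is the $k$th coordinate. So one cap contains $\theta_i$ for $n\ge w/24$ of these indices.

Deleting coordinate $k$ shrinks distances within this cap by a factor of at most $\sqrt d<2$. Delete it, multiply by $4/\epsilon$, and renumber the $n$ points consecutively in their original order. By (6), we obtain points $p_1,\dots,p_n$ in a ball of radius $4/\epsilon$ in $\mathbb R^{d-1}$ with $\|p_i-p_j\|\ge\sqrt{|i-j|}$.

If $d=2$, this forces $n\lesssim1/\epsilon$. If $d=3$, then $n\lesssim\epsilon^{-2}/\log^2(2/\epsilon)$. This is immediate when $n\le2/\epsilon$, and follows from Lemma 6 otherwise. Finally,
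$$\delta(\epsilon)\le10\epsilon^2N=10\epsilon\sqrt{72w}\lesssim\epsilon\sqrt n,$$
which proves (3).

**Step 5: the length.** For $d=3$, take $\epsilon=\kappa^{-1/4}$ and split according to whether $g\le\epsilon$:
$$\int_0^\tau g\le\sqrt{\tau\,\delta(\epsilon)}+\frac1\epsilon\int_0^\tau g^2\lesssim\sqrt{\kappa/\log\kappa}.$$
For $d=2$, (3) also holds for $\epsilon>1$, because $\delta\le1$. Take $\epsilon=\kappa^{-2/3}$ and split dyadically:
$$\int_0^\tau g\le\epsilon\tau+\sum_{j\ge0}\frac{\delta(2^{j+1}\epsilon)}{2^j\epsilon}\lesssim\epsilon\kappa+\epsilon^{-1/2}\lesssim\kappa^{1/3}.$$
This completes the proof. ∎

## Appendix B Proof of Theorem 8

We construct a curve on the sphere (B.1), prove an extension lemma (B.2), use it to build the objective (B.3), and analyze GF and GD on that objective (B.4).

Let $m=\min\{d-1,3\}$ and $\omega(u)=\min\{u,\sqrt u\}$. For $W\ge2$, put
$$D_1(W)=W,\qquad D_2(W)=\sqrt W\log W,\qquad D_3(W)=\sqrt W .$$

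### B.1 Construction of the Curve

**Lemma 9.** *There is an absolute constant $C_0\ge2$ with the following property. Let $W\ge2$ and $\epsilon=1/(C_0D_m(W))$. Then there is a $C^1$ curve $\theta$ from $[0,\infty)$ to the unit sphere of $\mathbb R^d$ such that $\|\dot\theta\|\asymp\epsilon$, the derivative $\dot\theta$ is $\mathcal O(\epsilon)$-Lipschitz, and*
$$\|\theta(s)-\theta(t)\|\gtrsim\epsilon\,\omega(|s-t|)\qquad\text{whenever }|s-t|\le W.\tag{7}$$

**Proof.** *Step 1: chains.* A *block* is a nearest-neighbour path in $\mathbb Z^m$ from $0$ to a point $b$ that stays in the box $[0,b_1]\times\dots\times[0,b_m]$.

Given a block, a coordinate vector $e$ and an integer gap $h\ge1$, form a *chain* as follows. Traverse the block. Continue along a straight *link* of length $h$ in direction $e$. Then traverse, backwards, the mirror image of the block in the hyperplane that bisects the link orthogonally. Continue with another link and another reflection, indefinitely. With respect to $e$, each copy is entered on the rear face of its box and left on the front face. The first three copies, with the two links between them, again form a block.

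For vertices $p,q$ of a path, let $\operatorname{arc}(p,q)$ be the number of steps between them. Suppose all pairs of vertices of the block satisfy
$$\operatorname{arc}(p,q)\le6\|p-q\|^2.\tag{8}$$
We claim that any two vertices of the chain either satisfy (8) or are at distance at least $h$.

Let $p$ precede $q$. If the subpath between them contains a whole link, then $\langle q-p,e\rangle\ge h$. If it lies inside one link, (8) is clear. Otherwise it consists of $u\ge0$ steps of a link, a path from $p'$ to $q'$ inside one copy, and $u'\ge0$ steps of the next link. So $q-p=(q'-p')+(u+u')e$. If $u>0$ then $p'$ is on the rear face, and if $u'>0$ then $q'$ is on the front face. Thus $(u+u')\langle q'-p',e\rangle\ge0$, and
$$\|q-p\|^2\ge\|q'-p'\|^2+(u+u')^2\ge\operatorname{arc}(p,q)/6 .$$
This proves the claim.

*Step 2: the recursion.* Let $B_0$ be a single point. Let $B_k$ be the block formed by three copies of $B_{k-1}$ with gap $h_k=\lceil3^{k/2}\rceil$, where the direction $e$ cycles through the $m$ coordinates as $k$ increases.

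The length of $B_k$ satisfies $\ell_k=3\ell_{k-1}+2h_k$. So for $k\ge1$,
$$3^k\le\ell_k\le4\sum_{j=1}^k3^{k-j/2}\le6\cdot3^k\le6h_k^2 .$$
By the claim and induction, every $B_k$ satisfies (8).

Each side of the enclosing box changes once every $m$ levels, when it is tripled and increased by $2h_k$. So each side of the box of $B_n$ is at most
$$4\sum_{k=1}^n3^{k/2+(n-k)/m}\lesssim D_m(3^n).$$
This sum is the source of the three regimes. Its terms decrease geometrically for $m=1$, are equal for $m=2$, and increase geometrically for $m=3$.

Take the least $n$ with $3^n\ge W+2$. Let $P:[0,\infty)\to\mathbb R^m$ be the infinite chain of $B_n$ in the first coordinate direction with gap $h_n$, parametrized at unit speed. Since $h_n^2\ge3^n$, the claim gives
$$|i-j|\le6\|P(i)-P(j)\|^2\qquad\text{for integers with }|i-j|\le W+2.\tag{9}$$
Since $\ell_n\ge W$, every subpath of length at most $W$ has diameter $\mathcal O(D_m(W))$. Coordinates $2,\dots,m$ of $P$ are nonnegative and $\mathcal O(D_m(W))$ at all times.

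*Step 3: smoothing.* We first extend (9) to real times:
$$\|P(s)-P(t)\|^2\ge\max\{1/2,\ |s-t|/8\}\qquad\text{for }1\le|s-t|\le W.\tag{10}$$
By (9), consecutive steps of $P$ are equal or orthogonal. So if $s,t$ belong to consecutive edges, the left side of (10) is at least $(s-t)^2/2$. Otherwise, the distance between their two lattice edges is attained at endpoints $P(i),P(j)$, where $i\ne j$, $|i-s|\le1$ and $|j-t|\le1$. By (9), its square is at least $\max\{1,|i-j|/6\}\ge(|i-j|+2)/8$. This proves (10).

Define $y(t)=\int_t^{t+1}P(u)\,du$. Then $\dot y(t)=P(t+1)-P(t)$ is a convex combination of two consecutive steps. Hence $1/\sqrt2\le\|\dot y\|\le1$, and $\dot y$ is $\sqrt2$-Lipschitz. The interval $(t,t+1)$ contains at most one corner, so $\|y(t)-P(t+\frac12)\|\le\sqrt2/8$.

For $1\le|s-t|\le W$, (10) now gives
$$\|y(s)-y(t)\|\ge\tfrac12\big\|P(s+\tfrac12)-P(t+\tfrac12)\big\|\ge\sqrt{|s-t|/32}.$$
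For $|s-t|\le1$, comparing $\dot y$ with its value at the midpoint gives $\|y(s)-y(t)\|\ge(1/\sqrt2-\sqrt2/4)|s-t|$. Thus $\|y(s)-y(t)\|\ge\omega(|s-t|)/6$ for all $|s-t|\le W$.

*Step 4: wrapping around the sphere.* Define $\Phi:\mathbb R\times[0,1]^{m-1}\to\mathbb R^{m+1}\subseteq\mathbb R^d$ by
$$\Phi(u)=\frac{(\cos u_1,\ \sin u_1,\ u_2,\dots,u_m)}{\sqrt{1+u_2^2+\dots+u_m^2}} .$$
This map takes values in the unit sphere and has bounded first and second derivatives. It is a smooth embedding on $[0,1]^m$, and a translation of $u_1$ acts on its image as a rotation. Hence $\|\Phi(u)-\Phi(u')\|\gtrsim\|u-u'\|$ whenever $|u_1-u_1'|\le1$.

Choose $C_0$ so large that $\epsilon y$ lies in the domain of $\Phi$ and $\epsilon\|y(s)-y(t)\|\le1$ for $|s-t|\le W$. Then $\theta(t)=\Phi(\epsilon y(t))$ has all the stated properties. ∎

### B.2 An Extension Lemma

The function below is the extension of Azagra et al. (2018), written in different variables. Part (b) is the additional property that we need.

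**Lemma 10.** *Let $M>0$ and let $\mathcal S\subset\mathbb R^d\times\mathbb R$ be nonempty and compact. Suppose that $(\lambda a,v)\in\mathcal S$ whenever $(a,v)\in\mathcal S$ and $0\le\lambda\le1$. Then there is a function $G:\mathbb R^d\to\mathbb R$ such that:*

*(a) $G$ has $M$-Lipschitz gradients;*

*(b) $\langle\nabla G(x),x\rangle\ge\|\nabla G(x)\|^2/M$ for all $x$;*

*(c) $\nabla G(\bar a+p/M)=p$ whenever $(\bar a,\bar v)\in\mathcal S$ and $p\in\mathbb R^d$ satisfy*
$$v-\bar v-\langle p,a-\bar a\rangle+\tfrac M4\|a-\bar a\|^2\ge0\qquad\text{for all }(a,v)\in\mathcal S.\tag{11}$$

**Proof.** Let $\mathcal C$ be the convex hull of the points $(a,\,v+\frac M4\|a\|^2)$ with $(a,v)\in\mathcal S$. It is compact. Define
$$G(x)=\tfrac M2\|x\|^2+\min_{(b,w)\in\mathcal C}\Big\{w+\tfrac M4\|b\|^2-M\langle x,b\rangle\Big\}.$$
The minimizer $(b_x,w_x)$ is unique, so $\nabla G(x)=M(x-b_x)$ by Danskin's theorem. The minimizer is characterized by
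$$w-w_x+M\big\langle\tfrac12b_x-x,\ b-b_x\big\rangle\ge0\qquad\text{for all }(b,w)\in\mathcal C.\tag{12}$$

(a) Add (12) for $x$, tested at $(b_y,w_y)$, to (12) for $y$, tested at $(b_x,w_x)$. This gives $\|b_x-b_y\|^2\le2\langle x-y,b_x-b_y\rangle$. Equivalently, $\|(x-b_x)-(y-b_y)\|\le\|x-y\|$.

(b) Write $(b_x,w_x)=\sum_i\pi_i\,(a_i,\,v_i+\frac M4\|a_i\|^2)$ as a finite convex combination. Let $Q=\sum_i\pi_i\|a_i\|^2$, so that $Q\ge\|b_x\|^2$. Replacing every $a_i$ by $\lambda a_i$ gives a point of $\mathcal C$ with objective value
$$\sum_i\pi_iv_i+\tfrac M4\lambda^2\big(Q+\|b_x\|^2\big)-M\lambda\langle x,b_x\rangle .$$
On $[0,1]$ this is smallest at $\lambda=1$, so its derivative there is nonpositive. Hence $\langle x,b_x\rangle\ge(Q+\|b_x\|^2)/2\ge\|b_x\|^2$. Therefore
$$\langle\nabla G(x),x\rangle-\|\nabla G(x)\|^2/M=M\langle x-b_x,b_x\rangle\ge0 .$$

(c) Take $x=\bar a+p/M$ and the candidate minimizer $(\bar a,\,\bar v+\frac M4\|\bar a\|^2)$. Condition (12) is affine in $(b,w)$, so it suffices to check it at the points that generate $\mathcal C$. At those points it is exactly (11). Thus $b_x=\bar a$. ∎

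### B.3 Construction of $f$

Fix $W\ge2$ and take $\epsilon,\theta$ from Lemma 9. Note that $\epsilon\sqrt W\le1$. Put
$$T=\frac{\sqrt W}{\epsilon},\qquad\nu=\frac1{6T},\qquad\text{so that}\qquad T\ge2,\quad\epsilon^2\le\frac1T\le\epsilon .$$
Let $M\ge1$ be a large absolute constant, fixed at the end of this subsection, and suppose $0\le\eta\le1/M$. No implied constant in this subsection depends on $M$.

The intended trajectory is
$$\gamma(t)=r(t)\,\theta(t),\qquad r(t)=3-t/T\in[1,3],\qquad0\le t\le T+1 .$$
We have $\|\dot\gamma\|^2=T^{-2}+r^2\|\dot\theta\|^2\asymp\epsilon^2$, and $\dot\gamma$ is $\mathcal O(\epsilon)$-Lipschitz. For $0\le t\le T$, the gradient that we want at $\gamma(t)$ is
$$q_t=-\dot\gamma(t)\quad\text{(GF)},\qquad\qquad q_t=\frac{\gamma(t)-\gamma(t+\eta)}\eta\quad\text{(GD)}.$$
In both cases $\|q_t+\dot\gamma(t)\|\lesssim\epsilon/M$ and $\langle q_t,\gamma(t)\rangle\ge r(t)/T$. For GD, the second inequality follows from $\langle\gamma(t+\eta),\gamma(t)\rangle\le r(t+\eta)r(t)$. In particular, $\|q_t\|\asymp\epsilon$ when $M$ is large.

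Define
$$p_t=q_t-\nu\gamma(t),\qquad a_t=\gamma(t)-\frac{p_t}M,\qquad v_t=\int_0^t\langle p_u,\dot a_u\rangle\,du .$$
Then $\|p_t\|\lesssim\epsilon$ and $\|a_t\|\lesssim1$, and both $p_t$ and $a_t$ are $\mathcal O(\epsilon)$-Lipschitz in $t$. For large $M$,
$$\langle p_t,a_t\rangle\ge\frac rT-\nu r^2-\frac{\|p_t\|^2}M\ge\frac1{2T}-\mathcal O(\epsilon^2/M)\ge0.\tag{13}$$
Also, for large $M$ and almost every $t$,
$$-\dot v_t=\langle\dot\gamma+\nu\gamma,\dot\gamma\rangle+\mathcal O(\epsilon^2/M)=r^2\|\dot\theta\|^2+\frac1{T^2}-\frac{\nu r}T+\mathcal O(\epsilon^2/M)\gtrsim\epsilon^2.\tag{14}$$

We apply Lemma 10 to the set
$$\mathcal S=\{(\lambda a_s,v_s):0\le s\le T,\ 0\le\lambda\le1\}.$$
We claim that (11) holds with $(\bar a,\bar v,p)=(a_t,v_t,p_t)$ for every $t\in[0,T]$. Writing $z=\lambda a_s-a_t$, we must show that
$$v_s-v_t-\langle p_t,z\rangle+\tfrac M4\|z\|^2\ge0.\tag{15}$$

*Case 1: $s\le t-1$.* By (14), $v_s-v_t\gtrsim\epsilon^2$. The last two terms of (15) sum to at least $-\|p_t\|^2/M$. So (15) holds for large $M$.

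*Case 2: $s>t-1$.* Write $\omega=\omega(|s-t|)$ and $z^0=\lambda\gamma(s)-\gamma(t)$. We first show that
$$\|z\|\gtrsim\epsilon\omega+(1-\lambda).\tag{16}$$

If $|s-t|\le W$, the triangle inequality gives
$$r(t)\,\|\theta(s)-\theta(t)\|\le|r(t)-\lambda r(s)|+\|z^0\|\le2\|z^0\|,$$
so $\|z^0\|\gtrsim\epsilon\omega$ by (7). Otherwise $s-t>W$, and
$$\|z^0\|\ge r(t)-r(s)=\frac{s-t}T\ge\frac{\sqrt{W(s-t)}}T=\epsilon\omega .$$
In both situations, using $s>t-1$ and $1/T\le\epsilon$, we also have
$$\|z^0\|\ge r(t)-\lambda r(s)=(1-\lambda)r(s)+\frac{s-t}T\ge(1-\lambda)-\epsilon\omega .$$
Thus (16) holds with $z^0$ in place of $z$. Since $\|p_s-p_t\|\lesssim\epsilon\min\{1,|s-t|\}\le\epsilon\omega$,
$$\|z-z^0\|=\frac{\|\lambda p_s-p_t\|}M\lesssim\frac{\epsilon\omega+(1-\lambda)}M .$$
This proves (16) for large $M$.

Next, expand
$$v_s-v_t-\langle p_t,z\rangle=\int_t^s\langle p_u-p_t,\dot a_u\rangle\,du+(1-\lambda)\langle p_t,a_t\rangle+(1-\lambda)\langle p_t,a_s-a_t\rangle .$$
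We bound the three terms in turn.

- The integral is $\mathcal O(\epsilon^2|s-t|\min\{1,|s-t|\})=\mathcal O(\epsilon^2\omega^2)$. By (16), this is $\mathcal O(\|z\|^2)$.
- The second term is nonnegative by (13).
- By (16), $1-\lambda\lesssim\|z\|$ and $\|a_s-a_t\|\le\|z\|+(1-\lambda)\|a_s\|\lesssim\|z\|$. So the third term is $\mathcal O(\|z\|^2)$.

Hence (15) holds for large $M$ in this case too. We now fix $M$.

Lemma 10 gives a function $G$ with $\nabla G(\gamma(t))=p_t$ for all $t\in[0,T]$. Let $\alpha:[0,\infty)\to\mathbb R$ equal $\nu$ on $[1,3]$, equal $\nu+1$ outside $(1/2,4)$, and be affine on $[1/2,1]$ and on $[3,4]$. Define
$$f(x)=G(x)+\int_0^{\|x\|}\alpha(u)\,u\,du,\qquad\text{so that}\qquad\nabla f(x)=\nabla G(x)+\alpha(\|x\|)\,x .$$
The map $x\mapsto\alpha(\|x\|)x$ is $6$-Lipschitz, so $f$ has $(M+6)$-Lipschitz gradients. Moreover,
$$\nabla f(\gamma(t))=q_t\qquad\text{for }0\le t\le T.\tag{17}$$

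### B.4 GF and GD Analysis

Multiplying the objective by a positive constant, and dividing time and step-size by that constant, preserves $\zeta$, $A$, $\kappa$ and $\eta L$. We may therefore assume $L=M+6$. Then $\eta\le1/M$, so Section B.3 applies. Taking $\kappa_0\ge M+6$ ensures $\mu\le1$.

**The minimizer.** By Lemma 10(b), $\langle\nabla f(x),x\rangle\ge\nu\|x\|^2$. So $f$ increases strictly along rays from the origin, and $x^*=0$ is its unique minimizer.

**The path length.** Start at $x_0=\gamma(0)$, which has norm $3$. By (17), $x_t=\gamma(t)$ for all $t\in\mathbb T\cap[0,T]$. This follows from uniqueness of solutions for GF, and by induction for GD. Hence
$$\zeta\ge T\min_t\|q_t\|\gtrsim\epsilon T=\sqrt W.\tag{18}$$

**Linear convergence.** Now let $x_0$ be arbitrary, and write $\alpha=\alpha(\|x_t\|)$. For GF, Lemma 10(b) gives $\frac d{dt}\|x_t\|^2\le-2\alpha\|x_t\|^2$. For GD we have $1-\eta\alpha\ge\eta M$, so Lemma 10(b) gives
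$$\begin{aligned}\|x_{t+\eta}\|^2&=(1-\eta\alpha)^2\|x_t\|^2-2\eta(1-\eta\alpha)\langle\nabla G(x_t),x_t\rangle+\eta^2\|\nabla G(x_t)\|^2\\&\le(1-\eta\alpha)^2\|x_t\|^2 .\end{aligned}$$
In both cases the norm contracts at rate at least $\nu$ everywhere. Outside the shell $1/2<\|x\|<4$ it contracts at rate at least $1$, and hence at rate at least $\mu$. This has two consequences.

1. If $T\le1/(6\mu)$, then $\nu\ge\mu$. So Definition 2 holds with constant $1$, and therefore with every $A\ge1$.
2. Every trajectory spends time at most $\nu^{-1}\log8+1\le13T$ in the shell. Since $\eta\mu\le1/2$, we have $E_\mu(u)\ge e^{-2\mu u}$ for $u\ge0$. Therefore $\|x_t\|\le e^{26\mu T}E_\mu(t)\|x_0\|$ for $t\in\mathbb T$. So Definition 2 holds with constant $A$ if $T\le(\log A)/(26\mu)$.

**Choice of $W$.** We have $T=C_0\sqrt W\,D_m(W)$, which is continuous and unbounded in $W$. If $\kappa_0$ is large enough, we can choose $W\ge2$ so that
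$$T=\frac1\mu\max\Big\{\frac16,\ \frac{\log A}{26}\Big\}\asymp K,\qquad\text{where }K=\kappa\log(eA).$$
With this choice, part (a) of the theorem holds. Moreover,
$$K\asymp W^{3/2}\quad(d=2),\qquad K\asymp W\log W\quad(d=3),\qquad K\asymp W\quad(d\ge4).$$
In each case $\sqrt W\asymp\Lambda_d(K)$, so (18) proves part (b). ∎
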